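\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,algorithm,algorithmic,enumerate}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Bregman Parallel Direction Method of Multipliers\\
with Square-Root Bandwidth via Sparse Multiplier Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

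\begin{document}
\maketitle

\begin{abstract}
The Bregman parallel direction method of multipliers (PDMM) minimizes a sum of
convex functions over a graph at rate $O(1/T)$, but each of its $T$ iterations
transmits dense vectors in $\reals^n$. We give a deterministic variant in which
each vertex transmits $O(k)$ entries per iteration on average. If the mirror map
is strongly convex in the $\ell_p$ norm, $1\le p\le2$, the variant converges
globally, and its rate bound exceeds the uncompressed one by a factor
$O(1+n^{3/2-1/p}/k)$. On the probability simplex, $O(\sqrt n)$ entries per
iteration therefore preserve the rate, on every connected graph and without
smoothness. A lower bound for two vertices shows that this factor is optimal up
to logarithms among all protocols, including randomized ones.
\end{abstract}

\section{Introduction}

Many estimation, learning and coordination tasks ask the $m$ vertices of a
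connected undirected graph to solve
\begin{equation}\label{problem}
\underset{u\in\X}{\text{minimize}}\quad\sum_{i=1}^m f_i(u).
\end{equation}
The closed convex set $\X\subseteq\reals^n$ is known to all vertices, the convex
function $f_i$ is private to vertex $i$, and messages travel along edges. When
$n$ is large, the length of the messages matters as much as their number.

Building on the Bregman alternating direction method \cite{wang}, Yu,
A\c{c}\i kme\c{s}e and Mesbahi \cite{yu} introduced Bregman PDMM for
\eqref{problem}. Their main theorems give a Lyapunov inequality, global
convergence and an ergodic $O(1/T)$ rate for every mirror map that is strongly
convex in an $\ell_p$ norm. On the simplex, with subgradients bounded in
$\ell_2$, their bounds involve the dimension only through $\ln n$. Related
methods handle randomized updates \cite{yustoch}, saddle point problems
\cite{rogozin} and time-varying graphs \cite{kovalev}. On a fixed graph with
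spectral gap $\gamma$, the rate $O(1/(\sqrt\gamma\,T))$ is attainable
\cite{lan,scaman} and is optimal in the Euclidean setting \cite{scaman}. All of
these methods send at least $n$ numbers per vertex in each round.

A common remedy is to send $k$ entries and carry the remainder forward
\cite{seide,stich,koloskova}. Its usual analysis is Euclidean and is governed by
the ratio $n/k$. For instance, with a fixed number of workers, the compressed
methods of \cite{beznosikov} for variational inequalities have iteration bounds
that grow at least in proportion to $n/k$. The bit complexity bounds of
\cite{tsitsiklis,ghadiri} are also at least linear in $n$. Acharya et al.\
\cite{acharya} obtain communication logarithmic in $n$ from sparsified mirror
descent, for statistical learning of linear models from identically distributed
samples. We know of no earlier result that retains the $O(1/T)$ guarantee for
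arbitrary private convex functions with $o(n)$ entries per round.

We prove such a result in the setting of \cite{yu}. Our method, sparse Bregman
PDMM, performs mirror averaging once every $M$ iterations and updates the
multipliers from $k$-sparse messages in between. It satisfies a Lyapunov
inequality and converges globally for all $M$ and $k$ (Theorem~\ref{thm:global}).
With $M=\lceil n/k\rceil$ it sends at most $4k$ entries per iteration on average,
and compression costs a factor $O(1+n^{3/2-1/p}/k)$ in the rate
(Theorem~\ref{thm:rate}). For functions on the simplex that are $G$-Lipschitz in
$\ell_2$, it reaches error
\[
O\Big(\frac GT\sqrt{\frac{\ln n}{\gamma}}\Big)
\quad\text{with}\quad
O\big(\min\{T,\sqrt n\}\log(nT)\big)\ \text{bits per vertex and iteration}
\]
(Corollary~\ref{cor:bits}). The exponent $3/2-1/p$ is optimal for every $p$
(Theorem~\ref{thm:lower}). In particular, no polynomial saving is possible on the
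Euclidean ball, so the saving is due to the non-Euclidean geometry.

The closest techniques come from variance reduction for games. Carmon et al.\
\cite{carmon1,carmon2} sample from the difference between an iterate and a
reference point, and absorb the variance in a Bregman penalty. Their running
times exhibit the same square-root balance between dense and sparse steps.
Alacaoglu and Malitsky \cite{alacaoglu} average the reference point in the mirror
space. We use both ideas, together with the extrapolation of \cite{chambolle} and
the mirror averaging of \cite{yu}. Those variance reduction methods need unbiased
random estimates. Here a new deterministic inequality bounds the error of greedy
sparsification in the dual norm, and mirror averaging absorbs the resulting bias.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:method} develops the
method. Section~\ref{sec:conv} states its guarantees, Section~\ref{sec:examples}
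gives examples showing that they are sharp, and Section~\ref{sec:concl} lists
open questions. Proofs are collected in the Appendix.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{Notation}
Throughout, $m,n\ge2$, $p\in[1,2]$, $1/p+1/q=1$ and $a_+=\max\{a,0\}$. A bold
letter such as $\bm x=(x_1,\dots,x_m)$ stacks one vector of $\reals^n$ for each
vertex. For $1\le k\le n$, the map $\Top_k$ keeps $k$ entries of largest
magnitude, breaking ties by index, and sets the others to zero.

\subsection{Subgradients}
We write $\partial h$ for the subdifferential of a convex function $h$. Let $F_i$
equal $f_i$ on $\X$ and $+\infty$ elsewhere, and put $F(\bm x)=\sum_iF_i(x_i)$.
We call $(x^\star,\bm\nu^\star)$ a \emph{KKT pair} if
\begin{equation}\label{kkt}
\textstyle\sum_i\nu_i^\star=0,\qquad
-\nu_i^\star\in\partial F_i(x^\star)\quad\text{for all }i.
\end{equation}
In that case $x^\star$ solves \eqref{problem}, and the optimal value $F^\star$
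satisfies
\begin{equation}\label{gap}
F(\bm x)-F^\star+\ip{\bm\nu^\star}{\bm x}\ge0\quad\text{for all }\bm x.
\end{equation}

\subsection{Mirror maps and Bregman divergence}
A mirror map is a closed convex function $\phi$ that is differentiable and
strictly convex on $\D=\operatorname{int}\dom\phi\ne\emptyset$, and whose
gradient is onto $\reals^n$ and blows up at the boundary of $\D$. Its divergence
is
\[
B(u,v)=\phi(u)-\phi(v)-\ip{\nabla\phi(v)}{u-v},\qquad v\in\D.
\]
We take $\X$ to lie in the closure of $\D$ and assume that, for some $\mu>0$,
\begin{equation}\label{sc}
B(u,v)\ge\tfrac\mu2\norm{u-v}_p^2\qquad(u\in\X,\ v\in\X\cap\D).
\end{equation}
It suffices to check this for $u\in\X\cap\D$, by taking limits along segments.
Strong convexity for an exponent $p>2$ implies \eqref{sc} for the exponent $2$
with modulus $\mu n^{2/p-1}$, which is the modulus used in \cite{yu}. Thus
$p\le2$ is no restriction. We need the standard three-point inequality
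\cite{chen} in the following form.

\begin{lemma}\label{lem:three}
Let $h$ be closed and convex, with $\dom h\subseteq\X$ and
$\dom h\cap\D\neq\emptyset$. Take finitely many $v_j\in\X\cap\D$ and
$\alpha_j\ge0$ with $\alpha=\sum_j\alpha_j>0$. Then
$h+\sum_j\alpha_jB(\cdot,v_j)$ has a unique minimizer $v$, which lies in $\D$, and
\[
h(v)+\sum_j\alpha_jB(v,v_j)+\alpha B(u,v)\le h(u)+\sum_j\alpha_jB(u,v_j)
\qquad(u\in\dom\phi).
\]
\end{lemma}

\subsection{Graphs and communication}
Let $P$ be a symmetric, stochastic, irreducible matrix whose off-diagonal entries
are supported on the edges. Let $\gamma=1-\lambda_2(P)$, where $\lambda_2$ is the
second largest eigenvalue, and set $(L\bm x)_i=x_i-\sum_jP_{ij}x_j$. The range of
$L$ is $\Z=\{\bm\xi:\sum_i\xi_i=0\}$. If $\Pi$ is the orthogonal projection onto
$\Z$, then $\norm{\Pi\bm x}_2$ is the distance of $\bm x$ from consensus. For
$\bm\xi\in\Z$ we write
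\[
\norm{\bm\xi}_\dagger^2=\ip{\bm\xi}{L^\dagger\bm\xi}\le\norm{\bm\xi}_2^2/\gamma,
\]
where $L^\dagger$ is the pseudoinverse. Each vertex broadcasts the same message
to all its neighbors. We first count \emph{entries}, meaning index--value pairs,
and pass to bits in Corollary~\ref{cor:bits}.

\section{Sparse Bregman Parallel Direction Method of Multipliers}
\label{sec:method}

\subsection{Bregman PDMM}
Without its optional proximal term, the method of \cite{yu} reads
\begin{equation}\label{old}
\begin{aligned}
y_i^{(t)}&=\argmin_{y\in\X}\ \textstyle\sum_jP_{ij}B(y,x_j^{(t)}),\\
x_i^{(t+1)}&=\argmin_{x\in\X}\ f_i(x)+\ip{(L\bm\nu^{(t)})_i}{x}
  +\rho B(x,y_i^{(t)}),\\
\bm\nu^{(t+1)}&=\bm\nu^{(t)}+\tau L\bm x^{(t+1)}.
\end{aligned}
\end{equation}
The first line is mirror averaging. It controls the disagreement between
neighbors in $\ell_p$, although the analysis of the multiplier step needs only
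$\ell_2$ control. By H\"older's inequality, the stronger control lets us tolerate
multiplier errors that are small only in $\ell_q$. For $q>2$, sparse messages can
achieve such errors.

\subsection{Sparse messages}
Suppose a vertex must report a stream $d^1,d^2,\dots\in\reals^n$. With error
feedback \cite{seide,stich}, it keeps the unsent part $e^t$, starting from
$e^0=0$, and sends $\Top_k(a^t)$, where
\begin{equation}\label{ef}
a^t=e^{t-1}+d^t,\qquad e^t=a^t-\Top_k(a^t).
\end{equation}
For an integer $M\ge1$ define
\begin{equation}\label{theta}
\theta=M^2(Mk)^{1-2/p}=\frac{(Mk)^{3-2/p}}{k^2}.
\end{equation}

\begin{lemma}\label{lem:ef}
For every $r\le M$ and all $d^1,\dots,d^r$, recursion \eqref{ef} satisfies
\[
\Big(\sum_{t=1}^r\norm{e^t}_q^2\Big)^{1/2}
\le\frac{3\theta}{M}\Big(\sum_{t=1}^r\norm{d^t}_p^2\Big)^{1/2}.
\]
\end{lemma}

The constant does not involve $n$. For $p=1$ it equals $3/k$. The bound holds for
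every input sequence, so the inputs may depend on earlier errors.

\subsection{Bregman PDMM with sparse multiplier updates}
Algorithm~\ref{alg} groups the iterations into epochs of length $M$. During an
epoch, the neighbors of vertex $i$ know a reference point $z_i$. Vertex $i$
reports the stream $x_i-z_i$ by \eqref{ef}, from which they form an estimate
$\hat x_i$ of its iterate. The factor $L$ in the second line of \eqref{old} is
absorbed into the multiplier.

\begin{algorithm}[ht]
\caption{Sparse Bregman PDMM (all vertices $i$ in parallel)}\label{alg}
\begin{algorithmic}
\REQUIRE $\rho,\tau>0$; integers $M\ge1$ and $1\le k\le n$; a common point
$x^0\in\X\cap\D$.
\STATE Set $x_i^{(0)}=z_i^{(0)}=x^0$ and $\nu_i^{(0)}=0$.
\FOR{$s=0,1,2,\dots$}
\STATE If $s\ge1$, broadcast $z_i^{(s)}$ and $x_i^{(sM)}$.
\STATE Set $\hat x_i=x_i^{(sM)}$, $e_i=0$ and
$y_i^{(s)}=\argmin_{y\in\X}\sum_jP_{ij}B(y,z_j^{(s)})$.
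\FOR{$t=sM+1,\dots,sM+M$}
\STATE Compute
\begin{equation}\label{primal}
x_i^{(t)}=\argmin_{x\in\X}\ f_i(x)+\ip{\nu_i^{(t-1)}+\tau(L\hat{\bm x})_i}{x}
+\rho B(x,x_i^{(t-1)})+\frac\rho MB(x,y_i^{(s)}).
\end{equation}
\STATE Set $a_i=e_i+x_i^{(t)}-z_i^{(s)}$.
\STATE Broadcast $v_i=\Top_k(a_i)$ if $t<sM+M$, and $v_i=a_i$ otherwise.
\STATE Set $e_i=a_i-v_i$ and $\hat x_i=z_i^{(s)}+v_i$, and then
$\nu_i^{(t)}=\nu_i^{(t-1)}+\tau(L\hat{\bm x})_i$.
\ENDFOR
\STATE Set $z_i^{(s+1)}=\argmin_{z\in\X}\sum_{t=sM+1}^{sM+M}B(z,x_i^{(t)})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two divergences in \eqref{primal} add up to a multiple of $\phi$ plus an
affine function. The local subproblem is therefore of the same type as in
\eqref{old}, and it has a closed form for linear costs with the entropy on the
simplex. To produce $\bm x^{(1)},\dots,\bm x^{(T)}$, each vertex broadcasts at
most
\begin{equation}\label{count}
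kT+3n\lfloor(T-1)/M\rfloor
\end{equation}
entries. This is at most $4kT$ whenever $M\ge\min\{T,n/k\}$.

\begin{remark}
If links carry only $k$ entries per round and $M\ge n/k$, the three dense
messages of an epoch can be spread over $3M$ rounds. The number of rounds then
grows by a factor of at most four.
\end{remark}

\section{Convergence}\label{sec:conv}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(a)]
\item Each $f_i$ is closed, proper and convex, and
$\dom f_i\cap\X\cap\D\ne\emptyset$.
\item There is a KKT pair $(x^\star,\bm\nu^\star)$ with $x^\star\in\dom\phi$.
\item The mirror map satisfies \eqref{sc}.
\item $P$ is symmetric, stochastic and irreducible, with $P_{ii}\ge1/2$ for
all $i$.
\end{enumerate}
\end{assumption}

The domain conditions in (a) and (b) are implicit in \cite{yu}: they keep the
iterates in $\D$ and make the Lyapunov function finite. The diagonal condition is
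obtained by replacing $P$ with $(I+P)/2$, which halves $\gamma$.

For an iteration $t$ in epoch $s$, define the residual
\[
R(t)=\frac\rho2\sum_iB(x_i^{(t)},x_i^{(t-1)})+\frac\rho{2M}Q(t),\qquad
Q(t)=\sum_iB(x_i^{(t)},y_i^{(s)})+\sum_{i,j}P_{ij}B(y_i^{(s)},z_j^{(s)}).
\]
For $u\in\X\cap\dom\phi$ and $\bm\xi\in\Z$, define
\[
V(s;u,\bm\xi)=\frac1{2\tau}\norm{\bm\nu^{(sM)}-\bm\xi}_\dagger^2
+\rho\sum_iB(u,x_i^{(sM)})+\rho\sum_iB(u,z_i^{(s)}).
\]
The Lyapunov function is $V(s)=V(s;x^\star,\bm\nu^\star)$.

\begin{theorem}\label{thm:global}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg} with any $M$, $k$, $\rho$ and
\begin{equation}\label{step}
0<\tau\le\frac{\mu\rho}{2+102\,\theta}.
\end{equation}
Then
\begin{equation}\label{lyap}
V(s)-V(s+1)\ge\sum_{t=sM+1}^{sM+M}R(t).
\end{equation}
The iterates are bounded, $R(t)\to0$, $\Pi\bm x^{(t)}\to0$ and
$F(\bm x^{(t)})\to F^\star$. Moreover:
\begin{enumerate}[(i)]
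\item Suppose $\X\subseteq\dom\phi$ and $B(u,v_l)\to0$ whenever
$v_l\in\X\cap\D$ and $v_l\to u$, as holds for the entropy on the simplex. Then
all $x_i^{(t)}$ converge to one solution $u$ of \eqref{problem}.
\item Suppose $x^\star\in\D$. Then the same conclusion holds, and $\bm\nu^{(t)}$
converges to a multiplier that forms a KKT pair with $u$.
\end{enumerate}
\end{theorem}

In outline, sparsification perturbs the one-step inequality by an inner product
of the unsent vectors with $L\bm x^{(t)}$. Lemma~\ref{lem:ef} bounds the first
factor in $\ell_q$, and mirror averaging bounds the second in $\ell_p$. Over an
epoch, the perturbation is at most $51\tau\theta(\mu M)^{-1}\sum_tQ(t)$.
Condition \eqref{step} makes this at most half of the available decrease.

\begin{remark}
Convergence of the multipliers to a KKT point is stated in \cite[Theorem~1]{yu}
without an interior condition. At boundary solutions it can fail already for
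\eqref{old}. Take $m=n=2$, $P_{ij}=1/2$, the entropy on the simplex, linear costs
$(0,3)$ and $(0,-1)$, $\rho=1$, $\tau=1/5$, a uniform start and
$\bm\nu^{(0)}=0$. Let $w_t$ be the second entry of $(L\bm\nu^{(t)})_1$ minus the
first. The KKT conditions at the solution $(1,0)$ require $w\le-1$. The log-odds
of the second coordinate of $x_1^{(t+1)}$ and $x_2^{(t+1)}$ are $-t-3-w_t$ and
$-t+1+w_t$. Hence $0\le w_t-w_{t+1}\le\tau\exp(1-t)$ while $w_t\in[-1,0]$.
Summing, we get $w_t\ge-0.87$ for all $t$ by induction.
\end{remark}

The next theorem bounds the error of
$\bar{\bm x}^{(T)}=\frac1T\sum_{t=1}^T\bm x^{(t)}$.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:global}, let $\Lambda\ge0$ and
$C_\Lambda=2m\rho B(x^\star,x^0)+\Lambda^2/(2\tau\gamma)$. For every $T\ge1$,
\begin{equation}\label{rate}
F(\bar{\bm x}^{(T)})-F^\star+\Lambda\norm{\Pi\bar{\bm x}^{(T)}}_2
\le\frac{C_\Lambda}T.
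\end{equation}
If $\Lambda>0$ and $\Lambda\ge2\norm{\bm\nu^\star}_2$, then
\[
|F(\bar{\bm x}^{(T)})-F^\star|\le\frac{C_\Lambda}T,\qquad
\norm{\Pi\bar{\bm x}^{(T)}}_2\le\frac{2C_\Lambda}{\Lambda T}.
\]
\end{theorem}

With equality in \eqref{step} and the best $\rho$, the constant $C_\Lambda$ is
proportional to $\sqrt{2+102\theta}$. For $M=\lceil n/k\rceil$ we have $Mk\le2n$,
so $\sqrt\theta\le2n^{3/2-1/p}/k$. Thus $k=\lceil n^{3/2-1/p}\rceil$ costs only
an absolute constant, for all $T$ simultaneously.

The case $\Lambda=0$ corresponds to the objective bound in
\cite[Theorem~2]{yu}. The squared consensus error here is $O(1/T^2)$, against
$O(1/T)$ there. This order and the dependence $\gamma^{-1/2}$ are known for dense
messages \cite{lan,scaman}; what is new is that they survive sparsification.

We now count bits in the two standard geometries:
\begin{itemize}
\item For $p=1$, let $\X_1$ be the simplex, $\phi$ the negative entropy and $x^0$
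uniform. Put $\mu=1$ (Pinsker's inequality) and $B_0=\ln n$.
\item For $1<p\le2$, let $\X_p$ be the unit $\ell_p$ ball,
$\phi=\frac12\norm\cdot_p^2$ and $x^0=0$. Put $\mu=p-1$ \cite{ball} and
$B_0=1/2$.
\end{itemize}
In both cases \eqref{sc} holds and $B(u,x^0)\le B_0$ on $\X_p$. With
$f=\frac1m\sum_if_i$, we measure the quality of the vertices' outputs by
\[
\err(\bm x)=\frac1m\sum_jf(x_j)-\min_{\X_p}f.
\]

\begin{corollary}\label{cor:bits}
Let $\X=\X_p$, let each $f_i:\reals^n\to\reals$ be convex and $G$-Lipschitz in
$\ell_2$, and let Assumption~\ref{ass}(d) hold. Given $T$ and $k$, set
$M=\min\{T,\lceil n/k\rceil\}$, $\kappa=2+102\theta$,
$\rho=G\sqrt{\kappa/(3\mu\gamma B_0)}$ and $\tau=\mu\rho/\kappa$. The messages of
Algorithm~\ref{alg} can be rounded deterministically so that each vertex
broadcasts $O(kT\log(nT))$ bits in total and
\begin{equation}\label{main}
\err(\bar{\bm x}^{(T)})\le
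\Big(5+70\,\frac{\min\{n,kT\}^{3/2-1/p}}k\Big)\frac GT\sqrt{\frac{B_0}{\mu\gamma}}.
\end{equation}
\end{corollary}

On the simplex, $k=\lceil\min\{T,\sqrt n\}\rceil$ makes the first factor in
\eqref{main} at most $75$. For fixed $G$ and $\gamma$, and up to logarithms,
error $\epsilon$ then takes $1/\epsilon$ iterations and
\[
\min\{1/\epsilon^2,\ \sqrt n/\epsilon\}
\]
bits per vertex. A dense method with the same rate sends $n/\epsilon$ numbers.

\section{Worst-case examples}\label{sec:examples}

Linear costs, which were used for the experiments in \cite{yu}, already show that
\eqref{main} is sharp. Consider two vertices joined by an edge, with
\begin{equation}\label{linear}
\X=\X_p,\qquad f_i(u)=\ip{c_i}{u},\qquad\norm{c_i}_2\le1.
\end{equation}
We allow any protocol in the two-party model of communication complexity, with
shared randomness, any number of rounds and unlimited local computation. At the
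end, vertex $i$ outputs a point $x_i\in\X_p$.

\begin{theorem}\label{thm:lower}
For each $p\in[1,2]$ there are constants $\alpha_p,d_p>0$ with the following
property. Let $d$ be an integer with $d_p\le d\le n$. Suppose a protocol
exchanges at most $b$ bits and, on every instance \eqref{linear}, achieves
$\err(\bm x)\le d^{1/2-1/p}/10$ with probability at least $2/3$. Then
$b\ge\alpha_pd$.
\end{theorem}

This has two consequences. First, let $n\ge d_p$ and $C\ge1$, and suppose a method
guarantees error $C/T$ after $T$ rounds. Apply the theorem with $d=n$ at the
horizon $T=\lceil10Cn^{1/p-1/2}\rceil$. If the method has used $\beta$ bits per
round on average up to that horizon, then
\[
C\ge\frac{\alpha_p}{11}\cdot\frac{n^{3/2-1/p}}\beta.
\]
This matches \eqref{main} up to logarithms at every bandwidth. In particular,
about $\sqrt n$ bits per round are necessary and sufficient on the simplex for a
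rate $C/T$ with $C$ polylogarithmic in $n$. About $n$ bits are necessary on the
Euclidean ball.

Second, for $p<2$ and small $\epsilon\ge n^{1/2-1/p}$, every protocol needs
$\Omega(\epsilon^{-2p/(2-p)})$ bits in total. Corollary~\ref{cor:bits} attains
this up to logarithms with $k=\min\{n,\lceil T^{(3p-2)/(2-p)}\rceil\}$, in about
$1/\epsilon$ rounds.

\section{Conclusions}\label{sec:concl}

Strong convexity of the mirror map in $\ell_p$ lets a method of multipliers keep
its $O(1/T)$ rate with $O(n^{3/2-1/p})$ entries per iteration, and this exponent
is optimal. Some questions remain. The upper and lower bounds differ by
logarithms, and the numerical constants have not been optimized. The lower bound
concerns two vertices, so it does not determine how the total number of bits
should depend on the graph. Nor does it determine that total when $\epsilon$ is
much smaller than $n^{1/2-1/p}$.

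\section*{APPENDIX}
\setcounter{subsection}{0}

Theorems~\ref{thm:global} and~\ref{thm:rate} both rest on the following estimate
for one epoch. It uses Lemmas~\ref{lem:three} and~\ref{lem:ef}, which are proved
directly after it.

\begin{lemma}\label{lem:epoch}
Let Assumption~\ref{ass} and \eqref{step} hold. Let $u\in\X\cap\dom\phi$ solve
\eqref{problem}, let $\bm\xi\in\Z$, and put
$\Gamma(t)=F(\bm x^{(t)})-F^\star+\ip{\bm\xi}{\bm x^{(t)}}$. For $1\le r\le M$,
\[
\sum_{t=sM+1}^{sM+r}\big(\Gamma(t)+R(t)\big)\le V(s;u,\bm\xi).
\]
For $r=M$, the right side can be replaced by $V(s;u,\bm\xi)-V(s+1;u,\bm\xi)$.
\end{lemma}

\begin{proof}
We drop the index $s$ and count iterations from the start of the epoch. Thus
$\bm x^t$ stands for $\bm x^{(sM+t)}$, and likewise for the other quantities.

\emph{Step 1: the multiplier error.} Let
$\bm\omega^t=\bm\nu^0+\tau\sum_{l=1}^tL\bm x^l\in\Z$. We have
$\hat{\bm x}^0=\bm x^0$, and $\hat{\bm x}^t=\bm x^t+\bm e^{t-1}-\bm e^t$ for
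$t\ge1$. Hence $\bm\nu^t=\bm\omega^t-\tau L\bm e^t$. Since $\bm e^M=0$, this
gives $\bm\nu^M=\bm\omega^M$. The linear term of \eqref{primal} at iteration $t$
has coefficient
\begin{equation}\label{force}
\bm w^{t-1}=\bm\omega^{t-1}+\tau L\bm x^{t-1}-\tau L\bm\zeta^{t-1}\in\Z,
\end{equation}
where $\bm\zeta^0=0$ and $\bm\zeta^t=2\bm e^t-\bm e^{t-1}$ for $t\ge1$.

\emph{Step 2: one iteration.} Write $U_t=\sum_iB(u,x_i^t)$,
$U_z=\sum_iB(u,z_i)$ and
$W_t=\norm{\bm\omega^t-\bm\xi}_\dagger^2/(2\tau)$. Apply Lemma~\ref{lem:three} to
each $y_i$ and sum. As in \cite[Lemma~2]{yu}, this gives
\[
\sum_iB(u,y_i)\le U_z-\sum_{i,j}P_{ij}B(y_i,z_j).
\]
Now apply Lemma~\ref{lem:three} to \eqref{primal}, sum over $i$, and use
$\sum_iw_i^{t-1}=0$ and the last display:
\begin{equation}\label{onestep}
F(\bm x^t)-F^\star+\ip{\bm w^{t-1}}{\bm x^t}+2R(t)
\le\rho(U_{t-1}-U_t)+\frac\rho M(U_z-U_t).
\end{equation}
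Expanding the square gives
\[
W_t-W_{t-1}=\ip{\bm\omega^{t-1}-\bm\xi}{\bm x^t}
+\tfrac\tau2\ip{\bm x^t}{L\bm x^t}.
\]
Assumption~\ref{ass}(d) implies $0\preceq L\preceq I$. With
$\bm\delta=\bm x^t-\bm x^{t-1}$, it follows that
\[
2\ip{L\bm x^{t-1}}{\bm x^t}-\ip{\bm x^t}{L\bm x^t}
=\ip{\bm x^{t-1}}{L\bm x^{t-1}}-\ip{\bm\delta}{L\bm\delta}
\ge-\norm{\bm\delta}_2^2\ge-\frac2\mu\sum_iB(x_i^t,x_i^{t-1}),
\]
where we used $\norm\cdot_2\le\norm\cdot_p$. Since $\tau\le\mu\rho/2$,
\eqref{force} now yields
\begin{equation}\label{dual}
\ip{\bm w^{t-1}-\bm\xi}{\bm x^t}\ge W_t-W_{t-1}
-\frac\rho2\sum_iB(x_i^t,x_i^{t-1})-\tau\ip{\bm\zeta^{t-1}}{L\bm x^t}.
\end{equation}

\emph{Step 3: absorbing the error.} Put $d_i^t=x_i^t-z_i$ and
$E_t=\sum_{i,j}P_{ij}\norm{x_i^t-z_j}_p^2$. We claim that
\begin{equation}\label{three}
E_t\le\frac4\mu Q(t),\qquad\sum_i\norm{d_i^t}_p^2\le2E_t,\qquad
\sum_i\norm{(L\bm x^t)_i}_p^2\le E_t.
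\end{equation}
The first bound follows from the triangle inequality through $y_i$ and
\eqref{sc}. The second follows from $P_{ii}\ge1/2$. For the third,
$\sum_{j\ne i}P_{ij}\le1/2$ and Cauchy--Schwarz give
\[
\norm{(L\bm x^t)_i}_p^2\le\frac12\sum_{j\ne i}P_{ij}\norm{x_i^t-x_j^t}_p^2
\le\sum_{j\ne i}P_{ij}\big(\norm{x_i^t-z_j}_p^2+\norm{d_j^t}_p^2\big).
\]
Sum over $i$ and use $\sum_{i\ne j}P_{ij}\le P_{jj}$ to obtain the claim.

For $t\le r-1<M$, the vectors $e_i^t$ follow \eqref{ef} with inputs $d_i^t$. By
the triangle inequality, Lemma~\ref{lem:ef} and \eqref{three},
\[
\Big(\sum_{t=0}^{r-1}\sum_i\norm{\zeta_i^t}_q^2\Big)^{1/2}
\le3\cdot\frac{3\theta}M\Big(2\sum_{t=1}^rE_t\Big)^{1/2}.
\]
H\"older's inequality, Cauchy--Schwarz and \eqref{three} then give
\begin{equation}\label{absorb}
\tau\sum_{t=1}^r\ip{\bm\zeta^{t-1}}{L\bm x^t}
\le\frac{9\sqrt2\,\tau\theta}M\sum_{t=1}^rE_t
\le\frac{51\tau\theta}{\mu M}\sum_{t=1}^rQ(t)
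\le\frac\rho{2M}\sum_{t=1}^rQ(t),
\end{equation}
where the last step uses \eqref{step}.

\emph{Step 4: summation.} Insert \eqref{dual} into \eqref{onestep}, sum over
$t\le r$, and apply \eqref{absorb}:
\[
\sum_{t=1}^r\big(\Gamma(t)+R(t)\big)+W_r+\rho U_r+\frac\rho M\sum_{t=1}^rU_t
\le W_0+\rho U_0+\frac rM\rho U_z\le V(s;u,\bm\xi).
\]
The terms after the first sum are nonnegative, which proves the first assertion.
Lemma~\ref{lem:three} applied to $z_i^{(s+1)}$ gives
$\frac1M\sum_{t=1}^MU_t\ge\sum_iB(u,z_i^{(s+1)})$. For $r=M$, those terms
therefore add up to at least $V(s+1;u,\bm\xi)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}
The objective is closed and proper. By \eqref{sc} and an affine minorant of $h$,
it is coercive, so a minimizer $v$ exists. Since $\phi$ is continuous at a point
of $\dom h$, the subdifferential sum rule applies. Thus
$\partial\phi(v)\ne\emptyset$, which forces $v\in\D$
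\cite[Theorem~26.1]{rock}, and
\[
\sum_j\alpha_j\big(\nabla\phi(v_j)-\nabla\phi(v)\big)\in\partial h(v).
\]
Combine the subgradient inequality with the identity
\[
\ip{\nabla\phi(v)-\nabla\phi(v_j)}{u-v}=B(u,v_j)-B(u,v)-B(v,v_j).
\]
This gives the stated inequality. Together with \eqref{sc}, it also gives
uniqueness. \qed

\subsection{Proof of Lemma~\ref{lem:ef}}
Let $N=Mk$ and $\Delta=(\sum_t\norm{d^t}_p^2)^{1/2}$, and assume $\Delta>0$. Let
$A=\sum_t|d^t|$, with absolute values taken entrywise. Then
$\norm A_p\le\sqrt M\Delta$, and $|a^t|,|e^t|\le A$ entrywise. Set
\[
\ell_0=N^{-1/p}\norm A_p,\qquad S=\{j:A_j>\ell_0\},\qquad
b_t=\sum_{j\in S}|d_j^t|,\qquad h_t=\norm{e^t}_\infty.
\]
We have $|S|\le N$, and hence $b_t\le N^{1/q}\norm{d^t}_p$.

Fix a level $\ell\ge\ell_0$ and let $\Phi(v)=\sum_j(|v_j|-\ell)_+$. Entries
outside $S$ contribute nothing to $\Phi(a^t)$, so
$\Phi(a^t)\le\Phi(e^{t-1})+b_t$. Each of the $k$ entries removed from $a^t$ has
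magnitude at least $h_t$, so $\Phi(e^t)\le\Phi(a^t)-k(h_t-\ell)_+$. If
$h_t\le\ell$, then $\Phi(e^t)=0$. In all cases, therefore,
\[
\Phi(e^t)-\Phi(e^{t-1})\le b_t\,\mathbf 1\{h_t>\ell\}-k(h_t-\ell)_+.
\]
Summing over $t$, with $\Phi(e^0)=0\le\Phi(e^r)$, gives
\[
k\sum_t(h_t-\ell)_+\le\sum_tb_t\,\mathbf 1\{h_t>\ell\}.
\]
We integrate over $\ell\in[\ell_0,\infty)$, as in the proof of Doob's maximal
inequality. With $g_t=(h_t-\ell_0)_+$, the result is
$\frac k2\sum_tg_t^2\le\sum_tb_tg_t$. By Cauchy--Schwarz,
\[
\Big(\sum_tg_t^2\Big)^{1/2}\le\frac2kN^{1/q}\Delta.
\]
Entrywise we have $|e^t|\le\min\{A,\ell_0\}+g_t\mathbf 1_S$. Interpolation
between $\ell_p$ and $\ell_\infty$ gives
\[
\norm{\min\{A,\ell_0\}}_q\le\ell_0^{2-p}\norm A_p^{p-1}=N^{1-2/p}\norm A_p.
\]
Consequently,
\[
\Big(\sum_t\norm{e^t}_q^2\Big)^{1/2}
\le MN^{1-2/p}\Delta+\frac2kN^{2/q}\Delta
=3MN^{1-2/p}\Delta=\frac{3\theta}M\Delta.
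\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:global}}
Apply Lemma~\ref{lem:epoch} with $(u,\bm\xi)=(x^\star,\bm\nu^\star)$. By
\eqref{gap}, $\Gamma(t)\ge0$. This proves \eqref{lyap} and shows that
$\sum_t(\Gamma(t)+R(t))\le V(0)$.

Since $R(t)\to0$, \eqref{sc} and \eqref{three} show that
$\bm x^{(t)}-\bm x^{(t-1)}$, $\bm x^{(t)}-\bm y^{(s)}$,
$\bm x^{(t)}-\bm z^{(s)}$ and $L\bm x^{(t)}$ tend to zero, where $s$ is the epoch
of $t$. By Lemma~\ref{lem:ef} the unsent vectors tend to zero, and hence so do
$L\hat{\bm x}$ and $\bm\nu^{(t)}-\bm\nu^{(t-1)}$. The inequality $V(s)\le V(0)$
bounds $\bm z^{(s)}$ and $\bm\nu^{(sM)}$, and therefore all iterates. From
$L\bm x^{(t)}\to0$ we get $\Pi\bm x^{(t)}\to0$ and
$\ip{\bm\nu^\star}{\bm x^{(t)}}\to0$. Then $\Gamma(t)\to0$ gives
$F(\bm x^{(t)})\to F^\star$. As $F$ is closed, every cluster point of
$\bm x^{(t)}$ has the form $(u,\dots,u)$ with $u$ optimal. The sequences
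$\bm z^{(s)}$ and $\bm x^{(sM)}$ have these same cluster points, and their
difference tends to zero.

(i) Let $u$ and $u'$ give two cluster points. By Lemma~\ref{lem:epoch}, both
$V(s;u,\bm\nu^\star)$ and $V(s;u',\bm\nu^\star)$ are nonincreasing and
nonnegative. Their difference thus has a limit, and the multiplier terms cancel
in it. Along a subsequence on which all $z_i^{(s)}\to u$, the hypothesis and
\eqref{sc} show that this limit is at most $-m\rho\mu\norm{u-u'}_p^2$. Along a
subsequence on which all $z_i^{(s)}\to u'$, it is at least
$m\rho\mu\norm{u-u'}_p^2$. Hence $u=u'$.

(ii) Let $\phi^*$ be the conjugate of $\phi$. For $g=\nabla\phi(z)$ we have
$B(x^\star,z)=\phi(x^\star)+\phi^*(g)-\ip g{x^\star}$. The right side is coercive
in $g$ because $x^\star\in\operatorname{int}\dom\phi$. So
$\nabla\phi(z_i^{(s)})$ is bounded, and all cluster points lie in $\D$. There $B$
is continuous, so the argument of (i) gives $x_i^{(t)}\to u\in\D$.

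The optimality condition of \eqref{primal} is
\[
-\nu_i^{(t-1)}-\tau(L\hat{\bm x})_i
-\rho\big(\nabla\phi(x_i^{(t)})-\nabla\phi(x_i^{(t-1)})\big)
-\frac\rho M\big(\nabla\phi(x_i^{(t)})-\nabla\phi(y_i^{(s)})\big)
\in\partial F_i(x_i^{(t)}).
\]
All terms on the left except the first tend to zero. Since $\partial F_i$ has a
closed graph, any cluster point $\bm\nu'$ of $\bm\nu^{(sM)}$ forms a KKT pair
with $u$. Then $V(s;u,\bm\nu')$ is nonincreasing and tends to zero along a
subsequence. Hence $\bm\nu^{(sM)}\to\bm\nu'$, and so $\bm\nu^{(t)}\to\bm\nu'$.
\qed

\subsection{Proof of Theorem~\ref{thm:rate}}
Take $u=x^\star$ and $\bm\xi\in\Z$ with $\norm{\bm\xi}_2\le\Lambda$. Apply the
first assertion of Lemma~\ref{lem:epoch} to the epoch containing $T$, and the
second to all earlier epochs. The sum telescopes:
\[
\sum_{t=1}^T\Gamma(t)\le V(0;x^\star,\bm\xi)\le C_\Lambda.
\]
Jensen's inequality, followed by maximization over $\bm\xi$, gives \eqref{rate}.
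If $\Lambda\ge2\norm{\bm\nu^\star}_2$, then \eqref{gap} gives
$F(\bar{\bm x}^{(T)})-F^\star\ge-\frac\Lambda2\norm{\Pi\bar{\bm x}^{(T)}}_2$.
Together with \eqref{rate}, this yields the other two bounds. \qed

\subsection{Proof of Corollary~\ref{cor:bits}}
A KKT pair exists because $\X_p$ is compact and the $f_i$ are finite. So
Assumption~\ref{ass} holds.

\emph{Rounding.} Let $\eta=1/(4nT^2)$. Round the entries of $v_i$ and of the
broadcast copy of $x_i^{(sM)}$ toward zero to multiples of $\eta$. The sender and
its neighbors use the rounded values to form $\hat x_i$. The update of $e_i$ and
the proximal center $x_i^{(t-1)}$ use the unrounded values.

Each new reference point $z$ is replaced, at the sender and at its neighbors, by
a point $\tilde z\in\X\cap\D$ such that
\begin{equation}\label{round}
B(u,\tilde z)\le B(u,z)+n\eta\qquad(u\in\X_p).
\end{equation}
For $p=1$, send the entries of $z$ rounded up to multiples of $\eta$, and let
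$\tilde z$ be their normalization. Then $\tilde z\ge z/(1+n\eta)$ entrywise,
which gives \eqref{round}. For $p>1$, send $g=\nabla\phi(z)$ rounded toward zero
to a vector $\tilde g$ of multiples of $\eta$, and let
$\tilde z=\nabla\phi^*(\tilde g)$. Then
$\norm{\tilde z}_p=\norm{\tilde g}_q\le\norm g_q\le1$, and \eqref{round} follows
from $B(u,z)=\phi(u)+\frac12\norm g_q^2-\ip gu$.

Every transmitted value is a multiple of $\eta$ of magnitude at most $2T$. An
entry therefore takes $O(\log(nT))$ bits, and \eqref{count} gives the bit count.

\emph{Effect of rounding.} Repeat the proof of Lemma~\ref{lem:epoch} with
$\bm\omega^{(t)}=\tau\sum_{l=1}^tL\bm x^{(l)}$, and with $\bm\omega^{(sM)}$ in
place of $\bm\nu^{(sM)}$ in $V$. Two things change.

First, \eqref{force} acquires an extra term, equal to $\tau L$ applied to a sum
of at most $T$ rounding errors. The absolute row sums of $I-P$ are at most one,
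so the entries of this term are at most $\tau T\eta$ in magnitude. Since
$\norm{x_i^{(t)}}_1\le n$ and $\tau\le\rho$, its total contribution over $T$
iterations is at most $mn\rho T^2\eta$.

Second, by \eqref{round}, each of the at most $T$ changes of epoch adds at most
$mn\rho\eta$. The two contributions total at most $m\rho/2\le m\rho B_0$. Thus
\eqref{rate} holds with $3m\rho B_0+\Lambda^2/(2\tau\gamma)$ in place of
$C_\Lambda$.

\emph{The error bound.} The Lipschitz condition and
$\sum_{i,j}\norm{x_i-x_j}_2^2=2m\norm{\Pi\bm x}_2^2$ give, for $\bm x\in\X_p^m$,
\[
m\err(\bm x)\le F(\bm x)-F^\star+\frac Gm\sum_{i,j}\norm{x_i-x_j}_2
\le F(\bm x)-F^\star+G\sqrt{2m}\,\norm{\Pi\bm x}_2.
\]
Taking $\Lambda=G\sqrt{2m}$, we obtain
\[
\err(\bar{\bm x}^{(T)})
\le\frac1T\Big(3\rho B_0+\frac{\kappa G^2}{\mu\rho\gamma}\Big)
=\frac{2G}T\sqrt{\frac{3\kappa B_0}{\mu\gamma}}.
\]
Let $\sigma=\min\{n,kT\}^{3/2-1/p}/k$. Since $Mk\le2\min\{n,kT\}$ and
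$1\le3-2/p\le2$, we have $\theta\le4\sigma^2$. Hence
$2\sqrt{3\kappa}\le2\sqrt6+2\sqrt{1224}\,\sigma\le5+70\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Whenever the protocol succeeds, the output of vertex 1 satisfies
\begin{equation}\label{success}
f(x_1)-\min_{\X_p}f\le2\err(\bm x)\le d^{1/2-1/p}/5.
\end{equation}

\emph{The case $p=1$.} We use the lower bound for set disjointness
\cite{ks,razborov}: if two parties hold sets $S_1,S_2\subseteq\{1,\dots,d\}$ with
$|S_1\cap S_2|\le1$, then deciding with probability at least $2/3$ whether the
sets intersect takes $\Omega(d)$ bits, even with shared randomness.

Set $c_i=-\mathbf 1_{S_i}/\sqrt d$. If $S_1\cap S_2=\{j\}$, then
$\min f=-1/\sqrt d$ and $f(u)-\min f\ge(1-u_j)/(2\sqrt d)$ on the simplex. By
\eqref{success}, entry $j$ of $x_1$ is then at least $3/5$. Vertex 1 sends the
index of the largest of its first $d$ entries, and each vertex reports whether
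this index lies in its set. This decides disjointness with
$b+\lceil\log_2d\rceil+2$ bits. Hence $b=\Omega(d)$ for large $d$.

\emph{The case $p>1$.} Let $c_1=0$ and $c_2=-\varepsilon/\sqrt d$, where
$\varepsilon$ has independent uniform signs in its first $d$ entries and zeros
elsewhere. Then $\min f=-d^{1/2-1/p}/2$, so \eqref{success} implies
$\ip\varepsilon{x_1}\ge d^{1/q}/2$.

Fix $u\in\X_p$, and put $K=4^{-q}d$ and $h=K^{-1/p}$. The entries of $u$ with
magnitude above $h$ have $\ell_1$ norm at most $h^{1-p}=K^{1/q}=d^{1/q}/4$. The
other entries have squared $\ell_2$ norm at most $h^{2-p}=K^{1-2/p}$. By
Hoeffding's inequality,
\[
\Pr\big[\ip\varepsilon u\ge d^{1/q}/2\big]
\le\exp\Big(-\frac{K^{2/q}}{2K^{1-2/p}}\Big)=\exp(-K/2).
\]
Once the randomness of the protocol is fixed, $x_1$ is a function of the
transcript and takes at most $2^{b+1}$ values. A union bound, averaged over that
randomness, gives $2/3\le2^{b+1}\exp(-4^{-q}d/2)$. Hence $b\ge\alpha_pd$ for a
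suitable $\alpha_p>0$ and all large $d$. \qed

\end{document}
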